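# Convex Adaptive Filtering for Set-Valued Observations: A Lower Bound on the Number of Pseudo-Parameters and Transforms that Nearly Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $L$ linear systems with unknown parameters in $\mathbb R^D$, driven by a common $r\times D$ input and observed through an unordered set of noisy outputs. Symmetric transforms make the estimation problem convex by lifting it to a vector of pseudo-parameters. How short can this vector be? We allow any loss that is convex at each sample and identifies the parameter set. We require its minimizer to depend only on that set, for every input and all independent zero-mean noises, whose laws may differ across systems. For $r<D$, every such formulation needs $\binom{D-r+L}{L}$ pseudo-parameters. We construct LMS filters that attain this bound within a factor $5r$, and within a factor 2 for scalar outputs. We also show that the homogeneity identity behind Krishnamurthy's vector filter fails for $D\ge3$. Finally, a non-convex estimating equation of polynomial size has a unique, correct equilibrium whenever the input has a density.

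## I. Introduction

Can the cost of anonymization be kept polynomial without giving up convexity? Consider $L\ge2$ systems

$$y_l(k)=\psi(k)\,\theta^o_l+v_l(k),\qquad l=1,\dots,L. \tag{1}$$

Here $\theta_l^o\in\mathbb R^D$, and the inputs $\psi(k)\in\mathbb R^{r\times D}$ are iid, with $1\le r\le D$. The noises are iid over time, with zero mean and finite variance. They are independent of each other and of the input. Their laws are unknown and may depend on $l$. At time $k$ the analyst sees $\psi(k)$ and the multiset $y(k)=\{y_1(k),\dots,y_L(k)\}$.

*Aim.* We seek the least dimension of a convex problem whose solution determines the multiset $\theta^o$. The answer is governed by

$$c=D-r,\qquad N=\binom{c+L}{L}.$$

*Remarks.* (i) Krishnamurthy [1] studies (1) with square inputs. Padding $\psi$ with zero rows puts (1) in that form.

(ii) The classical LMS model has $r=1$. In [1] it is reduced to $r=D$ by stacking $D$ samples, which requires the hidden permutation to stay fixed during those samples. If labels are reshuffled every $r\le D$ samples, stacking gives an $r\times D$ input.

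### Convex Lifts and Their Dimension

Symmetric measurements originate in target tracking [2], [3]. In [1] they are used to build a convex filter with $L+(D-1)L(L+1)/2$ pseudo-parameters. Algebraic identification of switched systems uses the Veronese lift [4], which for $L$ linear models has $\binom{D+L}{L}-1$ free coefficients. These works give constructions, and I know of no earlier lower bound on the size of a convex formulation of (1).

The closest lower bounds concern convex surrogate losses [5], [6], and include an exponential bound for the Jaccard loss [7]. Their main tool is the first-order optimality condition at one minimizer. Theorem 4 shows that this condition alone gives only a polynomial bound for (1). Our proof compares the minimizers for different parameters, using a variant of Savage's representation of scoring rules [8], [9].

### A. Main Idea. Convexity Forces the Top Symmetric Polynomial

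Take $r=1$. Independence of the noises gives

$$\mathbb E\Big[\prod_l(s+y_l)\,\Big|\,\psi\Big]=\prod_l(s+\psi\theta_l^o).$$

The constant term in $s$ is a form of degree $L$ in $\psi$, and such forms have $N$ coefficients. One might hope that another loss could avoid storing them.

We show that it cannot. Insensitivity to the noise law forces the loss to depend on the data, in effect, through the elementary symmetric polynomials. Convexity then forces their coefficients to be affine in the pseudo-parameter. A dimension count over the inputs finishes the proof.

Conversely, little more than the constant term is needed. It suffices to evaluate the product at the single imaginary point $s=\mathrm i\|\psi\|$.

### B. Main Results and Organization

1. Section II defines convex formulations and proves that they need $N$ pseudo-parameters when $r<D$ (Theorem 1).
2. Section III gives LMS filters that nearly attain this bound (Theorem 2). For $r\ge D-1$ they use at most $3LD$ pseudo-parameters.
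3. Section IV finds the exact size of a homogeneous multi-affine transform (Theorem 3). It also shows that the lower bound fails without convexity (Theorem 4).

Section V gives numerical sizes, and the Appendix contains the proofs.

## II. Lower Bound for Convex Adaptive Filtering

Write $\psi\theta$ for the multiset $\{\psi\theta_l\}$. Write $S=(S_1,\dots,S_L)$ for the elementary symmetric polynomials in $L$ variables.

### A. Estimation Objective

**Definition 1.** A *convex formulation of size $M$* consists of a convex set $\Lambda\subseteq\mathbb R^M$, a real loss $\ell(\lambda;\psi,y)$, and a map $\theta\mapsto\lambda_\theta\in\Lambda$ on multisets. The loss is convex in $\lambda\in\Lambda$, Borel in $(\psi,y)$ and symmetric in $y_1,\dots,y_L$. Two conditions are required.

**(A1)** For every $\theta$, every $\psi$, and all independent, zero-mean, finitely supported $v_1,\dots,v_L$, the point $\lambda_\theta$ minimizes $\mathbb E\,\ell(\,\cdot\,;\psi,\{\psi\theta_l+v_l\})$ over $\Lambda$.

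**(A2)** If $\bar\theta\ne\theta$, then $\ell(\lambda_{\bar\theta};\psi,\psi\theta)>\ell(\lambda_\theta;\psi,\psi\theta)$ on a set of $\psi$ of positive Lebesgue measure.

Condition (A1) says that the target of the filter does not move when the input or noise statistics change. Ordinary LMS has this property, as does the scalar filter of [1]. Condition (A2) holds as soon as noiseless data identify $\theta$ under *one* input law with a density.

No smoothness is assumed, and the map $\theta\mapsto\lambda_\theta$ may be discontinuous. The set $\Lambda$ may encode semidefinite or other convex constraints.

### B. Main Result. Necessary Number of Pseudo-Parameters

**Theorem 1.** Let $1\le r<D$.

1. Every convex formulation has size $M\ge N$.
2. Consider a loss $\|z(\psi,y)-\Psi(\psi)\lambda\|^2$ on $\mathbb R^M$, with $z$ symmetric in $y$. Fix one noise law common to all systems, under which $z$ has finite variance and $\mathbb Ez$ is continuous in the noiseless outputs. If (A1) and (A2) hold for the expected loss under just this law, then again $M\ge N$.

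*Discussion.* Although there are only $LD$ unknowns, $N\ge2^{\min(c,L)}$. With scalar outputs and $L=D$, we have $N=4^{L-o(L)}$. Statement 2 shows that knowing the noise to be Gaussian, for instance, does not help a least-squares filter.

## III. Adaptive Filters that Nearly Attain the Bound

### A. Symmetric Transform

Let $D\ge2$. If $r=D$, discard one output row, so that $c\ge1$. Ignore the null set of inputs whose first $r$ columns are dependent, and write

$$\psi=B\,[\,I_r\;\;p\;\;C_1\,],\qquad p\in\mathbb R^r,\quad C_1\in\mathbb R^{r\times(c-1)}.$$

Put $\tau(t)=(1,t,\dots,t^{r-1})^\top$. Let $t\in\mathbb C$ be the lexicographically smallest root of $t^r=p^\top\tau(t)$. Set $w=B^{-\top}\tau(t)$ and $x=C_1^\top\tau(t)$. Transposes carry no conjugation. Then

$$\psi^\top w=u(t,x):=(1,t,\dots,t^r,x_1,\dots,x_{c-1})^\top,\qquad w^\top y_l=u^\top\theta^o_l+w^\top v_l. \tag{2}$$

Thus the combined outputs behave like scalar outputs whose regressor lies on a fixed variety. For $c=1$, $u^\top\theta_l$ is the polynomial in $t$ used in [1].

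*Case (a): $r=1$ or $c\ge2$.* Define two pseudo-observations by polynomial division in $s$:

$$\prod_l(s+w^\top y_l)\equiv z_0+z_1s\pmod{s^2+u^\top u}. \tag{3}$$

For $r=1$ they are, up to known factors, the real and imaginary parts of $\prod_l(y_l+\mathrm i\|\psi\|)$.

By independence, $\mathbb E[z_j\mid\psi]=F^j_{\theta^o}(u)$, where

$$\prod_l(s+u^\top\theta_l)\equiv F^0_\theta(u)+F^1_\theta(u)\,s\pmod{s^2+u^\top u}.$$

Here $F^j_\theta$ is a real form of degree $L-j$. On substituting $u=u(t,x)$, a form of degree $d$ becomes a combination of the monomials $t^ix^\beta$ with $|\beta|\le d$ and $i\le r(d-|\beta|)$. Their number is

$$h(d)=\sum_{|\beta|\le d}\big(1+r(d-|\beta|)\big)=\binom{c+d}{d}\Big(1+\frac{(r-1)d}{c+d}\Big).$$

Let $\lambda_\theta$ list the coefficients of $F^0_\theta$ and $F^1_\theta$ in these monomials.

*Case (b): $c=1$.* Fix generic real polynomials $a_1,\dots,a_L$ of degree at most $2LD$, and use

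$$z=\sum_{d=1}^La_d(t)\,S_d(w^\top y_1,\dots,w^\top y_L). \tag{4}$$

Its conditional mean is a real polynomial in $t$ of degree at most $3LD-L$. Let $\lambda_\theta$ list its coefficients.

In both cases, separating real and imaginary parts gives $\mathbb E[z\mid\psi]=\Psi(\psi)\lambda_{\theta^o}$ with $\Psi$ known. Independence also gives

$$\mathbb E\big[|S_d(w^\top y_1,\dots,w^\top y_L)|^2\mid\psi\big]\le K(1+\|u\|+\|w\|)^{2L},$$

with $K$ free of $\psi$. We can therefore divide $z$ and $\Psi$ by a known positive function of $\psi$ so that $\|\Psi\|\le1$ and $\mathbb E[\|z\|^2\mid\psi]$ is bounded. Set $z=0$ and $\Psi=0$ on the ignored inputs. The filter is

$$\lambda(k+1)=\lambda(k)+\epsilon\,\Psi(k)^\top\big(z(k)-\Psi(k)\lambda(k)\big). \tag{5}$$

### B. Main Result. Consistent Estimator for $\theta^o$

**Theorem 2.** Let $D\ge2$.

1. The polynomial map $\theta\mapsto\lambda_\theta$ is injective on multisets. The loss $\|z-\Psi\lambda\|^2$ is a convex formulation, of size $h(L)+h(L-1)$ in case (a) and at most $3LD$ in case (b).
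2. If the input has a density and $0<\epsilon\le1$, then (5) satisfies $\limsup_k\mathbb E\|\lambda(k)-\lambda_{\theta^o}\|^2=O(\epsilon)$.
3. For $r<D$, the least size $M^*$ of a convex formulation satisfies $N\le M^*\le5rN$. For $r=1$,

$$\binom{D+L-1}{L}\le M^*\le\Big(1+\frac{L}{D+L-1}\Big)\binom{D+L-1}{L}.$$

*Discussion.* 1. For scalar outputs the two bounds are within a factor 2. They are asymptotically equal when $D/L\to\infty$.

2. To recover $\theta^o$, minimize $\|\lambda_\theta-\lambda(k)\|$ over a compact set containing it. A continuous injection on a compact set has a continuous inverse. So this estimate converges in probability as $k\to\infty$ and then $\epsilon\to0$. I make no claim about the cost of this step.

3. For $r=1$ and $D=2$, the filter has $2L+1$ coefficients, against $L(L+3)/2$ for the full lift. Injectivity in case (a) rests on Sylvester's uniqueness theorem for Maxwell multipoles [10]. Case (b) uses the usual dimension count for generic invariants, as in [11].

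## IV. Role of Homogeneity and Convexity

### A. Homogeneous Transforms

Transforms (3) and (4) depend on the input. The transform in [1] does not. It relies on a homogeneity identity, stating that the transform of $\psi\theta$ is linear in the transform of $\theta$. That route is expensive even for invertible inputs.

**Theorem 3.** Let $T$ be a symmetric map on $(\mathbb R^D)^L$ that is affine in each argument and injective on multisets. Suppose that $T(\psi\theta)=\Psi(\psi)\lambda_\theta$ for all $\theta$ and all invertible $\psi$, with $\lambda_\theta\in\mathbb R^M$. Then $M\ge\binom{D+L}{L}-1$. The non-leading coefficients of $\prod_l(s+u^\top y_l)$, as a polynomial in $(s,u)$, attain this bound.

The transform of [1] has exactly this size when $D\le2$, and is smaller when $D\ge3$. Hence the homogeneity identity [1, Theorem 2, Statement 2] is false for $D\ge3$.

For a direct check, take $L=2$, $D=3$, and identify vectors with quadratic polynomials in $t$. The transform is $T=(\theta_1+\theta_2,\ \theta_1\theta_2)$, and

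$$T\{1,t^2\}+T\{-1,-t^2\}+2T\{t,-t\}=0.$$

After applying $\psi=\operatorname{diag}(1,2,1)$, the same combination equals $(0,-6t^2)$. No linear map does this.

The case $\psi=I$, used in the ten-dimensional example of [1], is unaffected. For square inputs with a density, Theorem 2 supplies a replacement filter.

### B. Non-Convex Estimating Equations

**Theorem 4.** Let $r=1$. There is a function $H(\lambda;\psi,y)$, with $\lambda$ and $H$ in $\mathbb R^M$ and $M\le D+D^2+L^5$, that has the following property. In model (1), for every input law with a density, $\mathbb EH(\lambda;\psi,y)=0$ has exactly one solution. This solution depends only on $\theta^o$ and determines it.

So uniqueness of the equilibrium does not by itself force an exponential size. The function $H$ describes a cascade of least-squares problems, each set up from the solutions of the earlier ones. Representing moment tensors in recursively built subspaces is an idea from [12]. Theorem 4 concerns equilibria only, and asserts no convergence of a recursion.

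## V. Numerical Examples

The table evaluates the formulas above.

| $L$ | $D$ | $r$ | Lower bound $N$ | Filter (5) | Full lift |
|---|---|---|---|---|---|
| 20 | 2 | 1 | 21 | 41 | 230 |
| 4 | 10 | 1 | 715 | 935 | 1000 |
| 4 | 10 | 8 | 15 | 137 | 1000 |
| 20 | 20 | 1 | $6.9\times10^{10}$ | $1.0\times10^{11}$ | $1.4\times10^{11}$ |
| 20 | 20 | 19 | 21 | $\le1200$ | $1.4\times10^{11}$ |

In the fourth row, Theorem 4 needs fewer than $3.3\times10^6$ variables.

## VI. Conclusions

For $r<D$ and under (A1)–(A2), convex adaptive filtering of anonymized outputs needs $\binom{D-r+L}{L}$ pseudo-parameters, and at most $5r$ times as many suffice. Two questions remain open. One is to close this factor for large $r$. The other is to treat general convex losses whose minimizer may also depend on the input or noise law, which (A1) excludes.

## Appendix

### A. Proof of Theorem 1

We use the following notation.

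- $\mathcal U\subset\mathbb R^L$ is the set of vectors with distinct entries.
- $\mathcal P(m)$ is the set of finitely supported product laws on $\mathbb R^L$ with mean $m$.
- $\mathcal E=\operatorname{span}(1,S_1,\dots,S_L)$ is the space of symmetric multi-affine functions.

Note that $\mathbb E_\pi f=f(m)$ for $f\in\mathcal E$ and $\pi\in\mathcal P(m)$. Also, $S$ is a local diffeomorphism on $\mathcal U$, because its Jacobian is a Vandermonde determinant up to sign.

**Lemma 1.** Let $(f_\omega)$ be a family of symmetric functions on $\mathbb R^L$, and let $\omega\mapsto m(\omega)$ map onto $\mathcal U$. Suppose that $\mathbb E_\pi f_\omega\le\mathbb E_\pi f_{\bar\omega}$ for all $\omega,\bar\omega$ and all $\pi\in\mathcal P(m(\omega))$. Then $f_\omega-f_{\bar\omega}\in\mathcal E$ for all $\omega,\bar\omega$.

*Proof.* By symmetry we may sort the means. Any two points of the open cone $\{m_1<\dots<m_L\}$ are joined within it by finitely many axis-parallel segments. So assume that $m(\omega)$ and $m(\bar\omega)$ are the ends of one such segment, possibly a single point.

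Fix a finite set $Y\subset\mathbb R$ such that all coordinates on the segment lie strictly between $\min Y$ and $\max Y$. Let $\beta_x$ be the law on $\{\min Y,\max Y\}$ with mean $x$.

Mix a two-point law of this kind with a small fixed multiple of the uniform law on $Y$. This gives laws $\nu_x$ on $Y$ with mean $x$, affine in $x$, whose atoms are all at least some $\eta>0$ for the coordinates $x$ in question. Put $\nu_m=\bigotimes_l\nu_{m_l}$.

*Claim.* Let $m$ lie on the segment. If a symmetric $f$ has $\mathbb E_\pi f\ge0$ for all $\pi\in\mathcal P(m)$, then

$$\inf_{g\in\mathcal E}\max_{Y^L}|f-g|\le K\rho,\qquad \rho:=\mathbb E_{\nu_m}f, \tag{6}$$

where $K$ depends only on $Y$, $\eta$ and the segment.

Let $\pi=\bigotimes_l\pi_l\in\mathcal P(m)$ be supported on $Y^L$. Each $\nu_{m_l}-\eta\pi_l$ is a nonnegative multiple of a law with mean $m_l$. Expanding $\nu_m$ therefore gives $0\le\mathbb E_\pi f\le\eta^{-L}\rho$.

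View $f$ as a symmetric multilinear form on signed measures on $Y$. For $y\in Y$, put $\kappa_y=\delta_y-\beta_y$. For every $l$, both $\nu_{m_l}$ and $\nu_{m_l}+\eta\kappa_y$ are laws with mean $m_l$. Hence, for $1\le j\le L$ and $n=L-j$, the function

$$G(x_1,\dots,x_n)=f(\kappa_{y_1},\dots,\kappa_{y_j},\beta_{x_1},\dots,\beta_{x_n})$$

is $O(\rho)$ whenever its arguments are $n$ distinct entries of $m$.

Since $G$ is symmetric and multi-affine, it is a linear functional of the polynomial $\prod_i(s+x_i)$. The $n+1$ polynomials $\prod_{l\le n+1,\,l\ne i}(s+m_l)$ are available because $n+1\le L$. They form a Lagrange basis for degree at most $n$, uniformly well conditioned along the segment. Thus $G=O(\rho)$ on $Y^n$.

Expanding $\delta_{y_l}=\beta_{y_l}+\kappa_{y_l}$ now gives $f(y)=f(\beta_{y_1},\dots,\beta_{y_L})+O(\rho)$. The first term is in $\mathcal E$, which proves (6).

Divide the segment into $J$ equal steps $m^0,\dots,m^J$. Choose members $f_i$ of the family with these means, taking $f_0=f_\omega$ and $f_J=f_{\bar\omega}$. The difference $f_{i+1}-f_i$ satisfies the hypothesis of the claim at $m^i$, and has nonpositive mean under $\nu_{m^{i+1}}$.

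Only one coordinate varies, so $\nu_{m^i}$ is affine in $i$. Therefore

$$\sum_i\mathbb E_{\nu_{m^i}}(f_{i+1}-f_i)\le\sum_i\big(\mathbb E_{\nu_{m^i}}-\mathbb E_{\nu_{m^{i+1}}}\big)(f_{i+1}-f_i)=\frac1J\big(\mathbb E_{\nu_{m^0}}-\mathbb E_{\nu_{m^J}}\big)(f_{\bar\omega}-f_\omega).$$

Sum (6) over the steps and let $J\to\infty$. Then $f_{\bar\omega}-f_\omega$ agrees on $Y^L$ with an element of $\mathcal E$. That element is unique, since $1,S_1,\dots,S_L$ are independent on $Y^L$. Enlarging $Y$ finishes the proof. ∎

The next lemma treats one fixed input with scalar outputs. It is the only place where convexity of the loss is used.

**Lemma 2.** Let $0\ne\phi\in\mathbb R^{c+1}$. Let $\ell(\lambda;y)$ be convex in $\lambda\in\Lambda$ and symmetric in $y\in\mathbb R^L$. Suppose that for every $\Theta\in\mathbb R^{L\times(c+1)}$, a point $\lambda_\Theta$ minimizes $\mathbb E_\pi\ell(\cdot\,;y)$ for all $\pi\in\mathcal P(\Theta\phi)$. Then there is a symmetric Borel function $\gamma$, locally bounded on $\mathcal U$, with two properties.

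1. For almost every $\Theta$, $\gamma(\Theta\phi)$ equals a fixed affine function of $\lambda_\Theta$.
2. Suppose $\gamma$ is a.e. a polynomial of degree less than $L$. If $m=\Theta\phi$ and $\bar m=\bar\Theta\phi$ lie in $\mathcal U$ and share $S_1,\dots,S_{L-1}$, then $\ell(\lambda_{\bar\Theta};m)=\ell(\lambda_\Theta;m)$.

*Proof.* Consider only $\Theta$ with $\Theta\phi\in\mathcal U$, and fix one of them, $\Theta_0$. By Lemma 1,

$$\ell(\lambda_\Theta;y)-\ell(\lambda_{\Theta_0};y)=b(\Theta)-g(\Theta)^\top S(y). \tag{7}$$

We first show that $g(\Theta)$ is an affine function of $\lambda_\Theta$. Suppose two finite convex combinations of the points $\lambda_\Theta$ equal the same $\lambda$. Let $A,\bar A\in\mathcal E$ be the corresponding combinations of the right side of (7). Convexity gives

$$\ell(\lambda;y)-\ell(\lambda_{\Theta_0};y)\le\min\{A(y),\bar A(y)\}.$$

Take $y=m^0+R\xi$, where $m^0=\Theta_0\phi$ and $\xi$ is a vector of independent fair signs. Optimality of $\lambda_{\Theta_0}$ yields

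$$\mathbb E|A(y)-\bar A(y)|\le A(m^0)+\bar A(m^0)\qquad\text{for all }R>0.$$

If $A-\bar A$ were not constant, its expansion in $\xi$ would contain a term $\alpha R^{|I|}\prod_{l\in I}\xi_l$ with $\alpha\ne0$ and $I\ne\emptyset$. The left side would then be at least $|\alpha|R^{|I|}$, which is unbounded.

So the two combinations of the vectors $g(\Theta)$ agree. Every affine dependence among the $\lambda_\Theta$ thus holds for the $g(\Theta)$, as required.

Now define the convex function $\Phi(\zeta)=\sup_\Theta\{g(\Theta)^\top\zeta-b(\Theta)\}$. By optimality for zero noise, the supremum at $\zeta=S(\Theta\phi)$ is attained at $\Theta$. So $\Phi$ is finite on the open set $S(\mathcal U)$, and $g(\Theta)\in\partial\Phi(S(\Theta\phi))$. On that set $\Phi$ is locally Lipschitz and a.e. differentiable [13, Theorems 10.4, 25.5].

Let $\gamma(m)$ be the right partial derivative of $\Phi$ in its last coordinate at $S(m)$. Then $\gamma(\Theta\phi)=g_L(\Theta)$ a.e., which proves property 1.

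For property 2, a symmetric polynomial of degree less than $L$ has the form $q(S_1,\dots,S_{L-1})$. So $\partial_L\Phi(\zeta)=q(\zeta_1,\dots,\zeta_{L-1})$ a.e. on $S(\mathcal U)$. By Fubini's theorem and continuity, $\Phi$ is locally affine in $\zeta_L$ with this slope. Hence every subgradient has this last coordinate, and $g_L(\Theta)=g_L(\bar\Theta)$. By (7),

$$[\ell(\lambda_{\bar\Theta};m)-\ell(\lambda_\Theta;m)]+[\ell(\lambda_\Theta;\bar m)-\ell(\lambda_{\bar\Theta};\bar m)]=(g(\Theta)-g(\bar\Theta))^\top(S(m)-S(\bar m))=0.$$

Both brackets are nonnegative, so both vanish. ∎

The last lemma uses a standard differentiation argument for ridge functions [14].

**Lemma 3.** Let $\phi_1,\dots,\phi_N\in\mathbb R^{c+1}$ admit forms $P_j$ of degree $L$ with $P_j(\phi_i)=\mathbf 1\{i=j\}$. Let $\gamma_1,\dots,\gamma_N$ be Borel and locally bounded on $\mathcal U$. If $\sum_j\alpha_j\gamma_j(\Theta\phi_j)$ is a.e. constant, then each $\gamma_j$ with $\alpha_j\ne0$ is a.e. a polynomial of degree less than $L$.

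*Proof.* Let $O=\{\Theta:\Theta\phi_j\in\mathcal U\text{ for all }j\}$. For $\xi\in\mathbb R^L$, put $\partial_i=\sum_l\xi_l\,\partial/\partial\Theta_{li}$. Applying $P_j(\partial)$ to the sum gives, in the sense of distributions on $O$,

$$\alpha_j\big((\xi^\top\nabla)^L\gamma_j\big)(\Theta\phi_j)=0.$$

No two of the $\phi_i$ are parallel, so the submersion $\Theta\mapsto\Theta\phi_j$ maps $O$ onto $\mathcal U$. If $\alpha_j\ne0$, all derivatives of $\gamma_j$ of order $L$ therefore vanish on $\mathcal U$. So $\gamma_j$ is a.e. polynomial on each of the $L!$ components of $\mathcal U$.

In particular, every term of the sum is locally integrable on the whole space. Repeating the argument there shows that the derivatives of order $L$ vanish on all of $\mathbb R^L$. ∎

**Statement 1.** Choose $a,\bar a\in\mathcal U$ with the same $S_1,\dots,S_{L-1}$ and different $S_L$. They exist, since one can perturb the constant term of a polynomial with distinct real roots. Put $\theta_l=(a_l,0,\dots,0)^\top$ and $\bar\theta_l=(\bar a_l,0,\dots,0)^\top$. Let $\Omega$ be the set of inputs given by (A2) for this pair.

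Almost every input has the form $\psi=B[\,I_r\;\;C\,]$ with $B$ invertible. Let $x^\top$ be the first row of $C$, and let $C_0$ contain its other rows. By Fubini's theorem, we can fix $B$ and $C_0$ so that $\psi\in\Omega$ for a set of $x\in\mathbb R^c$ of positive measure.

No nonzero polynomial vanishes on that set. It therefore contains $N$ points $x_j$ at which interpolation by polynomials of degree at most $L$ is uniquely solvable. Let $\psi_j$ be the corresponding inputs and $\phi_j=(1,x_j)$. Homogenizing the Lagrange polynomials gives the forms required by Lemma 3.

Map each row $(\alpha,\chi)\in\mathbb R\times\mathbb R^c$ of $\Theta$ to the parameter $(\alpha,-C_0\chi,\chi)\in\mathbb R^D$. Let $\lambda_\Theta$ be the pseudo-parameter of the resulting multiset. Under $\psi_j$, the noiseless output of system $l$ is $(\Theta\phi_j)_l\,B_1$, where $B_1$ is the first column of $B$.

Restrict the noise to multiples of $B_1$. By (A1), Lemma 2 applies to the loss $\ell(\lambda;\psi_j,\{y_lB_1\})$ and gives a function $\gamma_j$.

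The pair $\theta,\bar\theta$ corresponds to $\Theta=[a\;\;0]$ and $\bar\Theta=[\bar a\;\;0]$. Since $\psi_j\in\Omega$, property 2 shows that no $\gamma_j$ is a.e. a polynomial of degree less than $L$. By Lemma 3, the $N$ functions $\gamma_j(\Theta\phi_j)$ are linearly independent modulo constants. By property 1, they are a.e. affine functions of $\lambda_\Theta\in\mathbb R^M$. Hence $M\ge N$.

**Statement 2.** Make the same choices. For each $\psi_j$, the normal equations read $\Psi^\top\Psi\lambda_\Theta=\Psi^\top\mathbb Ez$. The right side is a continuous symmetric function of $\Theta\phi_j$.

Condition (A2) gives $\Psi\lambda_\theta\ne\Psi\lambda_{\bar\theta}$, so some component $\gamma_j$ of this function differs at $a$ and $\bar a$. It is then not a.e. a polynomial of degree less than $L$. Lemma 3 applies as before. ∎

### B. Proof of Theorem 2

**Injectivity in case (a).** We recall the argument for Sylvester's theorem. Let $Q$ be a positive definite quadratic form in at least three real variables, one of which is $s$. Let $f_l,\bar f_l$ be real linear forms with coefficient 1 on $s$, and suppose $Q$ divides $\prod_lf_l-\prod_l\bar f_l$.

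On the hyperplane $f_1=0$, the form $Q$ has no real linear factor, yet it divides $\prod_l\bar f_l$. So this product vanishes on the hyperplane, and some $\bar f_l$ equals $f_1$. Cancel this factor and repeat. The two multisets of forms are equal.

Now suppose $\lambda_\theta=\lambda_{\bar\theta}$. If $r=1$, then $F^j_\theta=F^j_{\bar\theta}$ on all of $\mathbb R^D$ by homogeneity. Apply the argument with $Q=s^2+\|u\|^2$.

If $c\ge2$, fix a real $t$ and restrict $u$ to the subspace of vectors $(x_0,x_0t,\dots,x_0t^r,x)$. The forms $F^j_\theta$ and $F^j_{\bar\theta}$ agree there, and $Q$ is positive definite in the $c+1\ge3$ variables $(s,x_0,x)$. So some permutation matches the restrictions of the forms $u^\top\theta_l$ and $u^\top\bar\theta_l$. One permutation works for infinitely many $t$, and hence $\theta=\bar\theta$.

**Injectivity in case (b).** Let $\theta\ne\bar\theta$. Let $\Delta_d(t)$ be the difference between the values of $S_d$ at $(u^\top\theta_l)_l$ and at $(u^\top\bar\theta_l)_l$. Some $\Delta_d$ is a nonzero polynomial, since otherwise one permutation would again work for infinitely many $t$.

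The condition $\sum_da_d\Delta_d=0$ therefore imposes at least $2LD+1$ independent linear equations on $(a_1,\dots,a_L)$. The pairs $(\theta,\bar\theta)$ form a semialgebraic family of dimension $2LD$. So the choices of $(a_d)$ that fail for some pair form a semialgebraic set of positive codimension.

**Excitation.** Suppose $\psi$ has a density. Then so does $(B,p,C_1)$. Let $F(t,x)$ be a nonzero polynomial.

There are only finitely many $t_0$ with $F(t_0,\cdot)\equiv0$. Each solves $t^r=p^\top\tau(t)$ with probability zero. Given $p$ and all but the first row of $C_1$, the vector $x$ is a fixed translate of that first row, which has a conditional density. Hence $F(t,x)\ne0$ almost surely.

Thus $\Psi\lambda\ne0$ almost surely for each $\lambda\ne0$. With injectivity this gives (A2). Condition (A1) follows from $\mathbb E[z\mid\psi]=\Psi\lambda_\theta$. This proves Statement 1.

**Convergence.** The excitation property gives $\mathbb E\Psi^\top\Psi\succeq qI$ for some $q>0$. The error $\tilde\lambda=\lambda-\lambda_{\theta^o}$ satisfies

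$$\tilde\lambda(k+1)=(I-\epsilon\Psi^\top\Psi)\tilde\lambda(k)+\epsilon\Psi^\top(z-\Psi\lambda_{\theta^o}).$$

Given the input and the past, the last term has mean zero and second moment at most $K\epsilon^2$. Since $\|\Psi\|\le1$ and $\epsilon\le1$,

$$\mathbb E\|\tilde\lambda(k+1)\|^2\le(1-\epsilon q)\,\mathbb E\|\tilde\lambda(k)\|^2+K\epsilon^2.$$

This proves Statement 2.

**Size.** In case (a), $h(L-1)\le h(L)\le rN$. For $r=1$, $h(L)=N$ and $h(L-1)=NL/(D+L-1)$. In the remaining case $c=1$, $r\ge2$, we have $3LD=3L(r+1)\le5rN$. Theorem 1 completes Statement 3. ∎

### C. Proof of Theorem 3

The symmetric multi-affine functions on $(\mathbb R^D)^L$ form a direct sum $V_0\oplus\dots\oplus V_L$. Here $V_d$ is spanned by the functions $S_d(u^\top\theta_1,\dots,u^\top\theta_L)$, $u\in\mathbb R^D$.

Under $GL_D(\mathbb R)$, the space $V_d$ is the $d$-th symmetric power representation, which is irreducible and has dimension $\binom{D+d-1}{d}$. The $V_d$ are pairwise non-isomorphic, because scalars act on them by different powers.

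Let $W$ be spanned by the constants and the components of $\theta\mapsto T(\psi\theta)$, over all invertible $\psi$. Then $\dim W\le M+1$. Since $W$ is invariant, it is the sum of some of the $V_d$.

Suppose $V_d$ is missing. Take $a,\bar a\in\mathcal U$ that differ in $S_d$ and in no other $S_j$. Every function in $W$ then agrees on $\{(a_l,0,\dots,0)\}$ and $\{(\bar a_l,0,\dots,0)\}$. This contradicts the injectivity of $T$. Hence $M+1\ge\sum_{d=0}^L\binom{D+d-1}{d}=\binom{D+L}{L}$.

The non-leading coefficients of $\prod_l(s+u^\top\theta_l)$ form a basis of $V_1\oplus\dots\oplus V_L$, so they transform linearly under $\psi$. They determine $\theta$ by unique factorization. ∎

### D. Proof of Theorem 4

Let $E_d$ be the form $\psi\mapsto S_d(\psi\theta)$, and let $P_d=\sum_l\theta_l^{\otimes d}$. By Newton's identities, $E_1,\dots,E_{d-1}$ determine $P_1,\dots,P_{d-1}$. Given these, $E_d$ is an affine function of $P_d$.

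View $P_{2j}$ as a positive semidefinite $D^j\times D^j$ matrix. Its range is $W_j=\operatorname{span}_l\,\theta_l^{\otimes j}$, which has dimension at most $L$.

For $d\ge3$, put $j=\lfloor(d-1)/2\rfloor$. Then $P_d$ lies in $W_j\otimes W_j\otimes W_1$ if $d$ is odd, and in $W_j\otimes W_j\otimes W_1\otimes W_1$ if $d$ is even. So $E_d$ lies in an affine space $\mathcal A_d$ of forms of degree $d$, which has dimension at most $L^4$ and is determined by $E_1,\dots,E_{d-1}$.

For $d=1,2$, let $\mathcal A_d$ contain all forms of degree $d$. If the earlier forms come from no $\theta$, set $\mathcal A_d=\{0\}$.

Split $\lambda$ into $L$ blocks, of sizes $D$, $D^2$ and then $L^4$. Fix a rule that assigns affine coordinates to each space $\mathcal A_d$. Block $d$ then codes a form $\hat E_d$ in the space determined by the earlier blocks, possibly leaving some coordinates unused.

Let block $d$ of $H$ be the gradient, with respect to block $d$ only, of

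$$(1+\|\psi\|)^{-2L}\big(S_d(y)-\hat E_d(\psi)\big)^2+\|\text{unused coordinates of block }d\|^2.$$

Suppose the earlier blocks code the true forms. We have $\mathbb E[S_d(y)\mid\psi]=E_d(\psi)$, and a nonzero form is almost surely nonzero. So the mean of this expression is a strictly convex quadratic in block $d$. It is minimized exactly when $\hat E_d=E_d$ and the unused coordinates vanish.

Induction on $d$ shows that the equilibrium exists, is unique, and depends only on $\theta^o$. It determines $E_1,\dots,E_L$, and hence $\theta^o$. ∎
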